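# A SQUARE-ROOT LAW FOR SMALL-GAIN INTERCONNECTIONS OF EXPONENTIALLY INPUT-TO-OUTPUT STABLE SYSTEMS WITH BOUNDED STATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the small-gain theorem for input-to-output stable systems preserves exponential convergence, and show that it does not. We consider finite irreducible networks with linear gains, whose subsystems have exponentially decaying output transients and bounded states under bounded inputs. The worst-case output transient has exact order $\sqrt t\exp(-\sqrt{2\nu t})$, where $\nu$ is determined by the gains and the decay rates. The constant $\nu$ cannot be increased even for autonomous polynomial differential equations. For smooth autonomous differential equations, exponential convergence survives if the output decay rate of each subsystem exceeds the expansion rate of its unforced dynamics on the limit set, and this threshold is sharp. For an integrator with unmodelled dynamics of this kind, we find the optimal worst-case value of $\nu$ under periodically sampled feedback.

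**Keywords:** Input-to-Output Stability, Small-Gain Theorem, Convergence Rate, Sampled-Data Control.

## 1. Introduction

The nonlinear small-gain theorem of Jiang, Teel and Praly [9] establishes Input-to-Output Stability (IOS) of a feedback loop from the gains of its components. It has been extended to abstract systems [7] and to networks [3,11]; see [8] for a recent survey. Karafyllis and Jiang [10] proved it for systems that have only a weak semigroup property, and applied it to sampled-data feedback.

The hypotheses in [10] come in pairs. One estimate makes the output of a subsystem decay, and the other merely limits the growth of its state. The conclusion contains a $KL$ function obtained by a limit argument, with no rate. This suggests a question: *if all gains are linear, all output transients are exponential and all states stay bounded, how fast do the closed-loop outputs converge?*

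Exponential convergence is known under stronger information, such as an exponential estimate for the whole state [5,12] or constraints on exponentially weighted input-output operators [13]. Related fading-memory properties are studied in [2]. We know of no earlier answer when the state is only bounded. The present work shows the following.

* For irreducible networks satisfying the small-gain condition, the worst-case transient has exact order $\sqrt t\,e^{-\sqrt{2\nu t}}$. For a loop of two systems with gains $k_1,k_2$ and rates $\lambda_1,\lambda_2$,
$$\nu=\frac{\ln (1/(k_1k_2))}{1/\lambda_1+1/\lambda_2}.$$
The constant $\nu$ is optimal even for autonomous polynomial systems without disturbances (Theorem 3.1).
* For smooth autonomous differential equations, exponential convergence can be lost only if some subsystem has an expansion rate at least as large as its output decay rate. An arbitrarily small excess suffices for a counterexample (Theorem 3.2).
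* For an integrator with such unmodelled dynamics, deadbeat feedback attains the best worst-case constant among all controllers with a given sampling period. For one polynomial plant with disturbances, no controller with any fixed sampling period achieves exponential regulation (Theorem 4.1).

The mechanism is the logarithmic passage time near a saddle. A system with output rate $\lambda$ can store a signal of size $\varepsilon$ for a time close to $\lambda^{-1}\ln(1/\varepsilon)$. Each trip around the loop shrinks the signal by a fixed factor, so the $m$-th trip can take a time proportional to $m$.

Several ideas are borrowed. The restart argument behind the upper bound is that of [9,10]. Balancing an exponential tail against repeated contraction gives upper bounds $e^{-c\sqrt t}$ in other fields; see Doukhan and Wintenberger [4], who use a window of fixed length. The rate condition in Theorem 3.2 resembles those of normal hyperbolicity [6]. Limitations of sampled-data feedback against an adversarial uncertainty were studied, for stabilizability, in [15].

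Section 2 gives the definitions and constructs two polynomial systems. Section 3 contains the main theorems, Section 4 the application and Section 5 the conclusions. The lemmas are proved in the Appendix.

**Notations**

* All norms are written $|\cdot|$, and $\|v\|_{[s,t]}:=\sup_{s\le\tau\le t}|v(\tau)|$. For $v=(v_1,\dots,v_n)$ we use $|v|=\sum_j|v_j|$.
* $K_\infty$ is the class of continuous, increasing, unbounded functions on $\mathbb R^+$ that vanish at zero.
* Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)'$, and $\rho(\cdot)$ is the spectral radius.
* For $\nu>0$ we set $f_\nu(t):=(1+\sqrt{2\nu t})\,e^{-\sqrt{2\nu t}}$.

## 2. Networks, Expansion Rates and Systems with Long Memory

**Definition 2.1:** A *subsystem* $\Sigma_i$ is a control system in the sense of [10, Definition 2.1], with state $x_i$, output $y_i$, inputs $v=(v_1,\dots,v_n)$ and $u$, and disturbance $d$. We use only the following consequence of the weak semigroup property. There is $r>0$ such that every interval $[s,s+r]$ in the domain of a solution contains a *sampling time* $\xi$, after which the solution coincides with the one that starts from $x_i(\xi)$ at time $\xi$ under the same inputs.

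A *solution of the network* is a family of solutions of $\Sigma_1,\dots,\Sigma_n$ on a common interval, with locally bounded outputs and $v=y:=(y_1,\dots,y_n)$. The subsystems need not share sampling times.

**Definition 2.2:** Let $x(\cdot)$ be a bounded solution of a smooth system $\dot x=F(x,v)$ with $v(t)\to0$, and let $\Phi^t$ be the flow of $\dot x=F(x,0)$. The $\omega$-limit set $\Omega$ of $x(\cdot)$ is compact and invariant under $\Phi^t$ for all real $t$ [14]. The *expansion rate* of $x(\cdot)$ is
$$\chi:=\lim_{t\to+\infty}\frac1t\ln\max_{x\in\Omega}|D\Phi^t(x)|.$$
The limit exists by subadditivity.

The next lemma explains the role of $f_\nu$.

**Lemma 2.3:** *Let $\lambda,\nu>0$ and $\vartheta=\nu/\lambda$. Then*
$$f_\nu(t)-e^{-\vartheta}f_\nu(s)\le\vartheta e^{-\lambda(t-s)}\quad\text{for all }0\le s\le t.\tag{2.1}$$
*If $\sqrt{2\nu t}\ge2\vartheta+\lambda$, there is $s\in[0,t-1]$ with*
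$$f_\nu(t)-e^{-\vartheta}f_\nu(s)\ge(1-e^{-\vartheta})e^{-2\vartheta}e^{-\lambda(t-s)}.\tag{2.2}$$

**Example 2.4 (A memory cell):** Let $\lambda>0$, $\eta\in(0,1)$, $\mu=\lambda/(1-\eta)$ and $B=3\mu/\eta$. Consider
$$\begin{aligned}\dot w&=-\mu w+\mu\sigma w\big(1+(1+\eta)(1-w^2)\big),\\ \dot q&=\mu q(1-q^2)-B\sigma\big((1+w^2)q-2v\big),\\ P&=(1-\eta)wq,\end{aligned}\tag{2.3}$$
with scalar input $v$, output $P$ and a measurable, locally bounded switch $\sigma(t)\ge0$. For $\sigma=1$ the cell *reads*: $w$ approaches $1$ and $q$ follows $v$. For $\sigma=0$ it *holds*: the origin is a saddle, and $wq$ is nearly constant until $q$ saturates. ◁

**Lemma 2.5:**

**(a)** *For every switch, $|w(t)|\le\max\{|w(0)|,\sqrt2\}$, $|q(t)|\le\max\{|q(0)|,1,2\|v\|_{[0,t]}\}$ and*
$$|P(t)|\le e^{-\lambda t}|w(0)|(1+|q(0)|)+\|v\|_{[0,t]}.\tag{2.4}$$

**(b)** *Let $\sigma\le1$, $v\ge0$, $0<w(0)\le1$ and $q(0)\ge0$. Then $0<w\le1$ and $q\ge0$ at all times, and for $0\le s\le t$,*
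$$w(t)^{-2}\le e^{2\mu(t-s)}w(s)^{-2},\tag{2.5}$$
$$q(t)\ge\int_s^t2B\sigma(\tau)\,e^{-2B\int_\tau^t\sigma}\min\{v(\tau),1\}\,d\tau.\tag{2.6}$$
*If $\int_s^t(1-\sigma)\le\delta$, then*
$$w(t)^{-2}-1\le e^{6\mu\delta}\big(e^{-2(1+\eta)\mu(t-s)}w(s)^{-2}+2\mu\delta\big).\tag{2.7}$$
*If $\int_s^t\sigma\le\delta$ and $q(s)>0$, then*
$$(w(t)q(t))^{-2}\le e^{4B\delta}w(s)^{-2}\big(q(s)^{-2}+e^{2\mu(t-s)}\big).\tag{2.8}$$

Estimate (2.4) holds for every switch, so we may generate the switches by any bounded dynamics.

**Example 2.6 (An autonomous polynomial delay line):** Fix $\lambda,\eta$ as above, an integer $N\ge3$, and positive numbers $\bar\nu,h,\Lambda,\delta$ with $\mu h<\bar\nu$. Indices $l$ are taken modulo $N$. The *clock* has states $\theta\in\mathbb R$, $\omega\in\mathbb C=\mathbb R^2$ and $(\alpha_l,\beta_l)\in\mathbb R^2$:
$$\dot\theta=-\bar\nu\theta^3,\qquad\dot\omega=\mathrm i\frac{\pi\bar\nu}{h}\theta\omega,\qquad\dot\alpha_l=g_l\alpha_l\beta_l^2,\qquad\dot\beta_l=-g_l\alpha_l^2\beta_l,\tag{2.9}$$
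where
$$g_l=\delta^{-1}\big(h\theta\operatorname{Im}\omega_l+\pi\operatorname{Re}\omega_l\big),\qquad\omega_l=e^{-2\pi\mathrm il/N}\omega .$$
It drives $N$ cells (2.3) with switches $\sigma_l=\alpha_l^2$, common input $v$ and outputs $P_l$. The output $y$ of the whole system is one further state:
$$\dot y=-\lambda y+\Lambda\sum_le_l(P_l-y),\qquad e_l=\beta_l^2\alpha_{l-1}^2.\tag{2.10}$$
The resulting system, with state $x\in\mathbb R^{4N+4}$ and the Euclidean norm, is autonomous and polynomial, and has an equilibrium at the origin. ◁

**Lemma 2.7:** *Consider Example 2.6, and put $R(t)=\sqrt{2\bar\nu t}$.*

**(a)** *The norm $|x(t)|$ is bounded by a continuous non-decreasing function of $|x(0)|+\|v\|_{[0,t]}$, and*
$$|y(t)|\le e^{-\lambda t}\big(|x(0)|+|x(0)|^2\big)+\|v\|_{[0,t]}.$$

**(b)** *There are $\kappa>0$, times $T_0<T$ and a state $x^*$ with the following property. If $x(T_0)=x^*$, $c\in(0,1]$, $m\ge1$, $t\ge T$ and $v\ge ce^{-mR}$ on $[T_0,t]$, then*
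$$y(t)\ge\kappa\,e^{mh(1-2/N)}\,ce^{-mR(t)}.\tag{2.11}$$
*With the other parameters fixed, $\lim_{\Lambda\to\infty}\lim_{\delta\to0}\kappa=1-\eta$.*

**(c)** *If $x(T_0)=x^*$ and $v(t)\to0$, the expansion rate of the solution is at most $\max\{(1+\eta)\mu,\ \pi/\delta\}$.*

## 3. Convergence Rates in the Small-Gain Theorem

We impose the following hypotheses. The first two concern each subsystem separately, and are required for all initial times, initial states, inputs and disturbances.

**(H1)** *There are $\lambda_i>0$, $\gamma_{ij}\ge0$ and $a,\gamma^u\in K_\infty$ such that*
$$|y_i(t)|\le e^{-\lambda_i(t-t_0)}a(|x_i(t_0)|)+\sum_j\gamma_{ij}\|v_j\|_{[t_0,t]}+\gamma^u(\|u\|_{[t_0,t]}).\tag{3.1}$$

**(H2)** *There is a continuous non-decreasing function $b$, possibly with $b(0)>0$, such that*
$$|x_i(t)|\le b\big(|x_i(t_0)|+\|v\|_{[t_0,t]}+\|u\|_{[t_0,t]}\big).$$

**(H3)** *The matrix $\Gamma=(\gamma_{ij})$ is irreducible and $0<\rho(\Gamma)<1$.*

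For a loop of two systems, these are the hypotheses of [10, Corollary 3.4] with exponential transients, linear gains, unit weights and a state bound independent of time.

By (H3), there is a unique $\nu>0$ with
$$\rho\big(\operatorname{diag}(e^{\nu/\lambda_i})\,\Gamma\big)=1.\tag{3.2}$$
By the Perron–Frobenius theorem, there is $p\in(0,1]^n$ with $(\Gamma p)_i=e^{-\nu/\lambda_i}p_i$ for all $i$. Put $\bar e:=(I-\Gamma)^{-1}\mathbf1\ge\mathbf 1$.

**Theorem 3.1:** *Fix $\lambda_1,\dots,\lambda_n>0$ and a matrix $\Gamma$ satisfying (H3), and let $\nu$ be given by (3.2).*

**(a)** *For every network satisfying (H1) and (H2), there is a continuous non-decreasing function $\tilde b$ such that all solutions satisfy*
$$|y_i(t)|\le\min\Big\{\bar e_i\,a(|x(t_0)|),\ \tilde b\big(|x(t_0)|+\|u\|_{[t_0,t]}\big)f_\nu(t-t_0)\Big\}+\bar e_i\gamma^u(\|u\|_{[t_0,t]}).\tag{3.3}$$

**(b)** *Some network of scalar time-varying sampled-data systems, without $u$ and $d$, satisfies (H1) and (H2) and has a solution with $y_i(t)=p_if_\nu(t)$ for all $i$ and $t\ge0$.*

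**(c)** *For every $\bar\nu>\nu$, some network of autonomous polynomial differential equations with linear outputs, without $u$ and $d$, satisfies (H1) and (H2) and has a solution with $y_i(t)\ge c\,e^{-\sqrt{2\bar\nu t}}$ for all $i$ and $t\ge0$, where $c>0$.*

The second theorem identifies what a smooth system needs in order to lose exponential convergence.

**Theorem 3.2:**

**(a)** *Let the subsystems have the form $\dot x_i=F_i(x_i,v)$, $y_i=H_i(x_i)$, with finite-dimensional states and outputs and $C^\infty$ maps $F_i,H_i$. Assume (H1)–(H3). Consider a maximal solution of the network, and let $\chi_i$ be the expansion rate of $x_i(\cdot)$. If $\chi_i<\lambda_i$ for every $i$, then $y(t)$ tends to zero exponentially.*

**(b)** *For all $\lambda_1,\dots,\lambda_n>0$, every $\Gamma$ satisfying (H3) and every $\varepsilon>0$, there is a polynomial network of this form, satisfying (H1) and (H2), with a solution for which $\chi_i<\lambda_i+\varepsilon$ and $y_i(t)\ge c\,e^{-C\sqrt t}$ for all $i$ and $t\ge0$, where $c,C>0$.*

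**Remark 3.3:**

(a) Replace each subsystem by a delay equal to its time constant, so that $y_i(t)=\sum_j\gamma_{ij}y_j(t-1/\lambda_i)$. This system has the solution $pe^{-\nu t}$. The worst-case exponent of the true network is $\sqrt{2\nu t}$ instead of $\nu t$. It does not depend on $r$, $a$ or $b$.

(b) In Theorem 3.2(a), the solution is bounded and $y(t)\to0$ by Theorem 3.1(a) and (H2), so $\chi_i$ is defined. The condition on $\chi_i$ holds, for instance, if $x_i(t)$ tends to an equilibrium at which all eigenvalues of the unforced linearization have real part below $\lambda_i$.

(c) The subsystems constructed for Theorem 3.2(b) depend on $\Gamma$ only through their input $\sum_j\gamma_{ij}v_j$. Thus arbitrarily weak coupling of fixed polynomial systems can destroy exponential convergence.

**Proof of Theorem 3.1:** Steps 1 and 2 prove (a), Step 3 proves (b), and Step 4 proves (c). We write $f=f_\nu$ and $\vartheta_i=\nu/\lambda_i$.

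*Step 1: Restarting.* Measure time from $t_0$, fix $t_1$ in the domain of the solution, and put $\zeta=\gamma^u(\|u\|_{[0,t_1]})$. Taking suprema in (3.1) and using $(I-\Gamma)^{-1}\ge0$, we get
$$\|y_i\|_{[0,t_1]}\le\bar e_i\big(a(|x(0)|)+\zeta\big).\tag{3.4}$$
By (H2), $a(|x_i(t)|)\le Q$ on $[0,t_1]$. Here $Q$ is a positive, continuous, non-decreasing function of $|x(0)|+\|u\|_{[0,t_1]}$, which we choose with $Q\ge a(|x(0)|)$. Define
$$Y_i(t)=Q^{-1}\max\{\|y_i\|_{[t,t_1]}-\bar e_i\zeta,\ 0\}$$
for $t\le t_1$, and $Y_i(t)=0$ for $t>t_1$. Then $Y_i\le\bar e_i$.

If $s+r\le t\le t_1$, apply (3.1) from a sampling time of $\Sigma_i$ in $[s,s+r]$. Since $\Gamma\bar e+\mathbf1=\bar e$, this gives $Y_i(t)\le e^{-\lambda_i(t-s-r)}+(\Gamma Y(s))_i$. Hence, with $M=\max_i\bar e_ie^{\lambda_ir}$,
$$0\le Y_i\le M,\qquad Y_i(t)\le Me^{-\lambda_i(t-s)}+(\Gamma Y(s))_i\quad\text{for all }0\le s\le t.\tag{3.5}$$

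*Step 2: Inequalities (3.5) imply $Y\le C_0fp$, where $C_0$ depends only on $M$, $\Gamma$ and the $\lambda_i$.* Choose $t_*$ with $\sqrt{2\nu t_*}\ge2\vartheta_i+\lambda_i$ for all $i$. Choose $C_0$ such that, for all $i$,
$$C_0p_if(t_*)\ge M,\qquad C_0p_i(1-e^{-\vartheta_i})e^{-2\vartheta_i}\ge M.$$
The claim holds on $[0,t_*]$. Suppose that $t>t_*$ and that it holds on $[0,t-1]$. For each $i$, take $s$ from (2.2) with $\lambda=\lambda_i$. Then
$$Y_i(t)\le Me^{-\lambda_i(t-s)}+C_0p_ie^{-\vartheta_i}f(s)\le C_0p_if(t).$$
The claim follows by induction. At $t=t_1$, together with (3.4), it gives (3.3).

*Step 3: The exact order.* Let $\tau_m=t_0+mr$. Let $x_i$ be constant on each interval $[\tau_m,\tau_{m+1})$, with
$$x_i(\tau_{m+1})=\min\Big\{|x_i(\tau_m)|,\ \frac{\sum_j\gamma_{ij}|v_j(\tau_m)|}{(\Gamma p)_if(\tau_m)}\Big\},\qquad y_i(t)=p_if(t)x_i(t).$$
These systems belong to the class of [10, Example 2.11]. Since $|x_i|$ is non-increasing, (H2) holds.

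For $t<t_0+r$ we have $|y_i(t)|\le e^{\lambda_ir}e^{-\lambda_i(t-t_0)}|x_i(t_0)|$. For $t\ge t_0+r$, (2.1) gives
$$|y_i(t)|\le\big(\vartheta_ie^{-\lambda_i(t-t_0)}+(\Gamma p)_if(t_0)\big)|x_i(\tau_1)|\le\vartheta_ie^{-\lambda_i(t-t_0)}|x_i(t_0)|+\sum_j\gamma_{ij}|v_j(t_0)|.$$
Thus (H1) holds, with a linear function $a$. The network has the solution $x_i\equiv1$ with $t_0=0$.

*Step 4: Polynomial networks.* Let $\Sigma_i$ be the system of Example 2.6 with $\lambda=\lambda_i$, the given $\bar\nu$, and input $\sum_j\gamma_{ij}v_j$. Its other parameters may depend on $i$. Lemma 2.7(a) gives (H1) and (H2). Suppose that some $m\ge1$ satisfies
$$\kappa_i\,e^{mh_i(1-2/N_i)}>e^{\vartheta_i}\quad\text{for all }i.\tag{3.6}$$

Let $T$ be the largest of the times $T$ in Lemma 2.7(b). Start each $\Sigma_i$ from its state $x^*$ at its time $T_0$, and feed it the input $(\Gamma p)_ie^{-mR}$ until time $T$. Then close the loop.

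By (2.11) and (3.6), $y_i(T)>p_ie^{-mR(T)}$ for all $i$. Suppose that one of the inequalities $y_i>p_ie^{-mR}$ fails for the first time at $t>T$. Up to time $t$, the input of each $\Sigma_i$ has been at least $(\Gamma p)_ie^{-mR}$. So (2.11) and (3.6) give all the strict inequalities at $t$, a contradiction. Since the network is autonomous and $R$ is subadditive, a time shift gives a solution with
$$y_i(t)\ge p_ie^{-mR(T)}e^{-m\sqrt{2\bar\nu t}},\qquad t\ge0.\tag{3.7}$$

It remains to arrange (3.6) with $m=1$. Choose $h_i\in(\nu/\lambda_i,\bar\nu/\lambda_i)$. Next choose $\eta_i$ small and $N_i$ large, so that $\mu_ih_i<\bar\nu$ and $(1-\eta_i)e^{h_i(1-2/N_i)}>e^{\vartheta_i}$. Finally take $\Lambda_i$ large and then $\delta_i$ small, using the limit in Lemma 2.7(b). ◁

**Proof of Theorem 3.2:** For (b), use Step 4 above with $\bar\nu=1$, $N_i=3$, $\Lambda_i=1$ and $\delta_i=\pi/\lambda_i$. Take $\eta_i$ so small that $(1+\eta_i)\mu_i<\lambda_i+\varepsilon$, and take $h_i<1/\mu_i$. Condition (3.6) holds for large $m$. The conclusion follows from (3.7) and Lemma 2.7(c).

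The proof of (a) has four steps. In the first three we fix one subsystem and omit its index from $x,F,H,\Phi,\Omega,\chi,\lambda$. The symbol $y$ still denotes the vector of all outputs, and $C$ denotes constants that may change. Put $G_t=H\circ\Phi^t$, which is defined for all $t\ge0$ by (H2). Let $U_\varrho$ be the closed $\varrho$-neighbourhood of $\Omega$, and fix $\bar\chi$ with $\max\{\chi,0\}<\bar\chi<\lambda$.

*Step 1: The derivative of the unforced output decays.* Choose $T_1>0$ with $|D\Phi^{T_1}|<e^{\bar\chi T_1}$ on $\Omega$. Choose $\varrho>0$ so that the same holds on $U_{3\varrho}$. If the orbit of a point $x$ stays in $U_{3\varrho}$ during $[0,t]$, then
$$|D^j\Phi^t(x)|\le C_je^{j\bar\chi t},\qquad j\ge1.\tag{3.8}$$
For $j=1$ this is the chain rule. For $j\ge2$, $D^j\Phi^\tau$ solves the variational equation with zero initial value. Its forcing term is a sum of products of lower derivatives of total order $j$, so it is $O(e^{j\bar\chi\tau})$ by induction. Variation of constants gives (3.8).

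Now suppose that the orbit of $x$ stays in $U_{2\varrho}$ during $[0,t]$, and put $\varrho_t=\varrho e^{-\bar\chi t}/(2C_1)$. By (3.8) and a first-exit argument, the orbits starting within distance $\varrho_t$ of $x$ stay in $U_{3\varrho}$ during $[0,t]$.

Consider $\tilde G(\xi)=G_t(x+\varrho_t\xi)$ on the unit ball. By (H1), $|\tilde G|\le Ce^{-\lambda t}$. By (3.8), each norm $\|\tilde G\|_{C^m}$ is bounded independently of $x$ and $t$. Apply the Landau–Kolmogorov inequality
$$|D\tilde G(0)|\le C\|\tilde G\|_{C^0}^{1-1/m}\|\tilde G\|_{C^m}^{1/m},$$
with $m$ so large that $2c:=(1-1/m)\lambda-\bar\chi>0$. This yields
$$|DG_t(x)|\le Ce^{-2ct}.\tag{3.9}$$

*Step 2: The remote past has little effect.* Choose $t_1$ with $x(\tau)\in U_\varrho$ for $\tau\ge t_1$. Put $E(\tau)=F(x(\tau),y(\tau))-F(x(\tau),0)$, so that $|E|\le C|y|$. We use Alekseev's identity [1]:
$$\frac d{d\tau}\Phi^{t-\tau}(x(\tau))=D\Phi^{t-\tau}(x(\tau))E(\tau).\tag{3.10}$$

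There is $c_0>0$ with the following property. If $t_1\le s\le t$ and
$$\int_s^te^{\bar\chi(t-\tau)}|y(\tau)|\,d\tau\le c_0,\tag{3.11}$$
then $\Phi^{t'-\tau}(x(\tau))\in U_{2\varrho}$ whenever $s\le\tau\le t'\le t$. Indeed, as long as these inclusions hold, (3.8) and (3.10) give $|x(t')-\Phi^{t'-\tau}(x(\tau))|\le Cc_0$. If $Cc_0<\varrho$, the points lie in the interior of $U_{2\varrho}$, and the inclusions persist by continuity.

Let $s=s(t)$ be the smallest number in $[t_1,t]$ satisfying (3.11). Since $y\to0$, we have $t-s(t)\to\infty$. Fix $T>0$, and take $t$ so large that $t-s\ge T$. By (3.10),
$$G_T(x(t-T))=G_{t-s}(x(s))+\int_s^{t-T}DG_{t-\tau}(x(\tau))E(\tau)\,d\tau .$$

Put $Z(t)=\sup_{0\le\tau\le t}e^{-c(t-\tau)}|y(\tau)|$. By (3.9), the integral has norm at most $Ce^{-cT}Z(t)$. By (H1), the first term has norm at most $Ce^{-\lambda(t-s)}$. If $s=t_1$, this is at most $Ce^{-\lambda t}$. If $s>t_1$, equality holds in (3.11), so $c_0\le Ce^{(\bar\chi+c)(t-s)}Z(t)$. Since $\lambda-\bar\chi>2c$, it follows that $e^{-\lambda(t-s)}\le Ce^{-cT}Z(t)$. In both cases, with $C$ independent of $T$,
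$$|G_T(x(t-T))|\le Ce^{-\lambda t}+Ce^{-cT}Z(t).\tag{3.12}$$

*Step 3: The recent past acts with the gains $\gamma_{ij}$.* Let $\mathcal Y(x,v)$ be the output of the subsystem at time $T$, for initial state $x$ and input $v$. For fixed $T$ and small $v$, uniformly in $x\in U_\varrho$,
$$\mathcal Y(x,v)=G_T(x)+\mathcal L_xv+O(\|v\|_{[0,T]}^2),$$
where
$$\mathcal L_xv=\int_0^TDG_{T-\tau}(\Phi^\tau x)\,D_vF(\Phi^\tau x,0)\,v(\tau)\,d\tau .$$
The operator $\mathcal L_x$ depends continuously on $x$ in norm.

A point $x\in\Omega$ is reached from $\Phi^{-S}(x)\in\Omega$ by the zero input. Apply (3.1) from that point and let $S\to\infty$. This gives $|\mathcal Y(x,v)|\le\sum_j\gamma_{ij}\|v_j\|_{[0,T]}$. Hence $G_T(x)=0$, and by scaling $v$ the same bound holds for $|\mathcal L_xv|$.

Since $x(t-T)$ approaches $\Omega$ and $y\to0$, for each $\varepsilon>0$ and all large $t$ we obtain
$$|y_i(t)-G_T(x(t-T))|\le\sum_j(\gamma_{ij}+\varepsilon)\|y_j\|_{[t-T,t]}.\tag{3.13}$$

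*Step 4: Conclusion.* Replace $c$ by its least value over the subsystems, which preserves (3.12). Choose $\varepsilon>0$ so that $\Gamma_\varepsilon=\Gamma+2\varepsilon\mathbf1\mathbf1'$ has spectral radius below one. Choose $T$ so that $Ce^{-cT}\le\varepsilon$ in (3.12) for every subsystem. Finally, choose $c'\in(0,c]$ with $e^{c'T}\rho(\Gamma_\varepsilon)<1$.

By (3.12) and (3.13), the vector with entries $W_i(t)=\sup_{0\le\tau\le t}e^{c'\tau}|y_i(\tau)|$ satisfies
$$W(t)\le C\mathbf1+e^{c'T}\Gamma_\varepsilon W(t).$$
Therefore $W$ is bounded, and $y(t)=O(e^{-c't})$. ◁

## 4. Application to Sampled-Data Control with Unmodelled Dynamics

Section 4 of [10] stabilizes a linear system with input-to-state stable unmodelled dynamics by sampled-data feedback. We take an integrator as the linear part, and assume only output stability of the unmodelled part:
$$\dot z=F(d,z,x),\qquad\dot x=v+g(d,z),\qquad x,v\in\mathbb R.\tag{4.1}$$
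Here $d(t)$ lies in a compact set. The maps $F,g$ are continuous, and locally Lipschitz in $(z,x)$ uniformly in $d$. Regarding $x$ as the input of the $z$-subsystem, we assume the following for all $z(0)$, $x(\cdot)$ and $d(\cdot)$.

**(A1)** There are $\lambda,k>0$, $a\in K_\infty$ and a continuous function $V$ with $|g(d,z)|\le V(z)$ and
$$V(z(t))\le e^{-\lambda t}a(|z(0)|)+k\|x\|_{[0,t]}.$$

**(A2)** There is a continuous non-decreasing function $b$ with $|z(t)|\le b(|z(0)|+\|x\|_{[0,t]})$.

A *controller with period $r$* is any deterministic rule that, at each time $jr$, selects a bounded measurable control on $[jr,(j+1)r)$ from the entire past of $(z,x)$. This includes nonlinear, dynamic and time-varying laws, and arbitrary hold functions.

**Theorem 4.1:** *Let $kr<1$ and $\nu=\lambda\ln(1/(kr))$.*

**(a)** *For every plant satisfying (A1) and (A2), the feedback $v(t)=-x(jr)/r$, $t\in[jr,(j+1)r)$, gives*
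$$|x(t)|+V(z(t))\le\tilde b\big(|z(0)|+|x(0)|\big)f_\nu(t)$$
*for all disturbances, where $\tilde b$ is continuous and non-decreasing.*

**(b)** *For every $\bar\nu>\nu$, there are a polynomial plant with $z\in\mathbb R^4$, satisfying (A1) and (A2) with these $\lambda,k$, and an initial state with the following property. For every controller with period $r$, some disturbance gives*
$$\limsup_{t\to+\infty}e^{\sqrt{2\bar\nu t}}|x(t)|=+\infty .$$
*For any other period, the same plant and initial state have this property with some finite constant in place of $\bar\nu$.*

**Proof:** (a) Write $V(t)=V(z(t))$. For $\tau\in[0,r]$,
$$x(jr+\tau)=(1-\tau/r)\,x(jr)+\int_{jr}^{jr+\tau}g.$$
It follows that $\|x\|_{[0,t]}\le|x(0)|+r\|V\|_{[0,t]}$, and that $|x(t)|\le r\|V\|_{[t-2r,t]}$ for $t\ge2r$. Since $kr<1$, (A1) and (A2) bound $V$, $x$ and $a(|z|)$ by a positive, continuous, non-decreasing function $Q$ of $|z(0)|+|x(0)|$.

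Put $Y(t)=Q^{-1}\sup_{\tau\ge t}V(\tau)$. Applying (A1) from time $s+2r$ shows that $Y$ satisfies (3.5) with $n=1$, $\Gamma=kr$ and $M=e^{2\lambda r}$. Step 2 of the proof of Theorem 3.1 gives $Y\le C_0f_\nu$. The bound for $x$ follows because $f_\nu(t-2r)\le e^{2\nu r}f_\nu(t)$.

(b) Let $d=(d_1,d_2,d_3)\in[0,1]\times[-1,1]^2$. Let $z$ consist of two cells (2.3), with switches $\sigma_0=d_1$ and $\sigma_1=1-d_1$ and common input $d_2x$. Put
$$g=kd_3\big((1-\sigma_0)P_0+(1-\sigma_1)P_1\big),\qquad V=k\max\{|P_0|,|P_1|\}.$$
Lemma 2.5(a) gives (A1) and (A2). Start from $x=0$, with all four cell states equal to $1$.

For the moment let the period $r>0$ be arbitrary. Put
$$J=\int_0^r2Be^{-2B(r-\tau)}\tau\,d\tau=r-\frac{1-e^{-2Br}}{2B}>0,$$
and take $\kappa\in(0,1)$ with $\kappa\le(1-\eta)^2kJ$. Let $\varepsilon_m=\varepsilon_0\kappa^m$, and let $\ell_m$ be the largest multiple of $r$ with $e^{2\mu\ell_m}\le\eta\varepsilon_m^{-2}$. Choose $\varepsilon_0\in(0,1]$ so small that
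$$\ell_0\ge r,\qquad2kr\varepsilon_0\le1,\qquad(1+\eta)e^{-2\eta\mu\ell_0}\le\eta.$$

Set $t_0=0$ and $t_{m+1}=t_m+\ell_m$. On $[t_m,t_{m+1})$, choose $d_1$ so that cell $m\bmod2$ holds and the other cell reads. Choose $d_2=\operatorname{sgn}x$, so that the cell input is $|x|$. This is well defined, because on this interval $\dot x$ does not depend on the reading cell. We construct $d_3$ inductively, maintaining the following at $t_m$:

* the holding cell has $q\ge\varepsilon_m$ and $w^{-2}\le1+\eta$;
* the reading cell has $w^{-2}\le(1+\eta)e^{2\mu\ell_m}$.

Both statements hold for $m=0$. Assume them for $m$. By (2.8) with $\delta=0$, the holding cell satisfies $(wq)^{-2}\le(1+\eta)^2\varepsilon_m^{-2}$ on $[t_m,t_{m+1}]$. Its output is therefore at least $(1-\eta)^2\varepsilon_m$, and it does not depend on $x$.

Take $d_3=0$ on $[t_m,t_{m+1}-r)$. On the last sampling interval the control has already been selected. The two choices $d_3=\pm1$ give solutions $x^\pm$ such that, at time $t_{m+1}-r+\tau$,
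$$x^+-x^-\ge2k(1-\eta)^2\varepsilon_m\tau.$$
The right-hand side is at most $1$, so it is also a lower bound for $\min\{|x^+|,1\}+\min\{|x^-|,1\}$. Hence one of the two choices gives
$$\int_0^r2Be^{-2B(r-\tau)}\min\{|x(t_{m+1}-r+\tau)|,1\}\,d\tau\ge\varepsilon_{m+1}.\tag{4.2}$$
Make that choice. By (2.6), the reading cell has $q(t_{m+1})\ge\varepsilon_{m+1}$. By (2.7) with $\delta=0$, it has $w(t_{m+1})^{-2}\le1+\eta$. By (2.5), the holding cell has $w(t_{m+1})^{-2}\le(1+\eta)e^{2\mu\ell_{m+1}}$. The cells now exchange roles, and the induction is complete.

The kernel in (4.2) has mass below one, so $|x|\ge\varepsilon_{m+1}$ somewhere in $[t_{m+1}-r,t_{m+1}]$. Moreover $t_m=m^2\ln(1/\kappa)/(2\mu)+O(m)$, so
$$\ln(1/\varepsilon_m)=\sqrt{2\mu\ln(1/\kappa)\,t_m}+O(1).$$
The upper limit in (b) is thus infinite for every constant larger than $\mu\ln(1/\kappa)$. This proves the assertion for arbitrary periods.

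For the given period, take $\kappa=(1-\eta)^2kJ<1$. As $\eta\to0$, we have $\mu\to\lambda$, $B\to\infty$ and $\kappa\to kr$. Hence $\mu\ln(1/\kappa)<\bar\nu$ for small $\eta$. ◁

## 5. Conclusions

With linear gains, exponential output transients and bounded states, the small-gain condition guarantees the transient $f_\nu$ and no better order. For smooth autonomous differential equations, the loss of exponential convergence requires expansion at least as fast as the output decay. In the sampled-data problem of Section 4, faster sampling increases $\nu$ only logarithmically.

Two boundary questions are not settled here. The factor $\sqrt t$ is shown to be necessary only within a class that includes time-varying sampled-data systems; for polynomial systems we prove optimality of the constant $\nu$. Theorem 3.2 also leaves open the case $\chi_i=\lambda_i$.

## Appendix

**Proof of Lemma 2.3:** Write $f=f_\nu$ and $R=\sqrt{2\nu t}$. Differentiation gives
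$$-\frac{f'(\tau)}{f(\tau)}=\frac{\nu}{1+\sqrt{2\nu\tau}}.$$
Hence $\ln(f(s)/f(t))\ge\nu(t-s)/(1+R)$. Using $1-e^{-x}\le x$ and then $1+x\le e^x$, we obtain
$$f(t)-e^{-\vartheta}f(s)\le f(t)\Big(\vartheta-\frac{\nu(t-s)}{1+R}\Big)=\vartheta e^{-R}\big(1+R-\lambda(t-s)\big)\le\vartheta e^{-\lambda(t-s)}.$$

For (2.2), take $s=t-(R-2\vartheta)/\lambda\le t-1$. Then $2\nu s=R^2-2\vartheta R+4\vartheta^2\ge(R-2\vartheta)^2$. So $s\ge0$ and
$$\ln\frac{f(s)}{f(t)}\le\vartheta\,\frac{R-2\vartheta}{1+R-2\vartheta}\le\vartheta-\frac\vartheta{1+R}.$$
By concavity of $1-e^{-x}$,
$$f(t)-e^{-\vartheta}f(s)\ge f(t)\big(1-e^{-\vartheta/(1+R)}\big)\ge(1-e^{-\vartheta})e^{-R}.$$
Since $R=2\vartheta+\lambda(t-s)$, this is (2.2). ◁

**Proof of Lemma 2.5:** (a) The bounds on $w$ and $q$ follow from the signs of the right-hand sides. Fix $t$, put $\bar v=\|v\|_{[0,t]}$, and define $q_1,q_2\ge0$ on $[0,t]$ by
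$$\dot q_1=\mu q_1(1-q_1^2)-B\sigma(1+w^2)q_1,\qquad q_1(0)=|q(0)|,$$
$$\dot q_2=\mu q_2-B\sigma\big((1+w^2)q_2-2\bar v\big),\qquad q_2(0)=0.$$
Since $(q_1+q_2)^3\ge q_1^3$, the sum is a supersolution of the $q$-equation. By symmetry, $|q|\le q_1+q_2$.

We have $\frac d{dt}|w|\le(-\mu+3\mu\sigma)|w|$ and $\dot q_1\le(\mu-B\sigma)q_1$. Since $\eta B=3\mu$, the product $|w|q_1^\eta$ decays at least at the rate $(1-\eta)\mu=\lambda$. Also $q_1\le1+|q(0)|$. Therefore
$$|w|q_1\le e^{-\lambda t}|w(0)|(1+|q(0)|).$$

For $S=|w|q_2$, use $3\mu\le\eta B(1+w^2)$ and $2|w|\le1+w^2$ to get
$$\dot S\le B\sigma(1+w^2)\big(\bar v-(1-\eta)S\big).$$
As $S(0)=0$, it follows that $(1-\eta)S\le\bar v$. Adding the two bounds gives (2.4).

(b) The region $0<w\le1$, $q\ge0$ is invariant, by inspection of its boundary. In it $\dot w\ge-\mu w$, which gives (2.5). Also
$$\dot q\ge\mu q(1-q^2)+2B\sigma(v-q).$$
The right-hand side of (2.6) takes values in $[0,1]$ and solves $\dot{\underline q}=2B\sigma(\min\{v,1\}-\underline q)$. It is thus a subsolution, which proves (2.6).

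The function $X=w^{-2}-1\ge0$ satisfies
$$\dot X=2\mu\big(1-(2+\eta)\sigma\big)X+2\mu(1-\sigma)\le\big(-2(1+\eta)\mu+6\mu(1-\sigma)\big)X+2\mu(1-\sigma),$$
which gives (2.7).

Finally, if $q(s)>0$, then $q$ stays positive and $\frac d{dt}q^{-2}\le(-2\mu+4B\sigma)q^{-2}+2\mu$. Hence
$$q(t)^{-2}\le e^{4B\delta}\big(e^{-2\mu(t-s)}q(s)^{-2}+1\big).$$
Multiplication by (2.5) gives (2.8). ◁

**Proof of Lemma 2.7:** (a) Along (2.9), $|\theta|$ is non-increasing, while $|\omega|$ and $\alpha_l^2+\beta_l^2$ are constant. Lemma 2.5(a) bounds the cell states. On $[0,t]$ it also gives
$$|P_l(\tau)|\le S(\tau):=e^{-\lambda\tau}\big(|x(0)|+|x(0)|^2\big)+\|v\|_{[0,t]}.$$
Since $e_l\ge0$ and $\dot S\ge-\lambda S$, the functions $S$ and $-S$ are a supersolution and a subsolution of (2.10). Hence $|y|\le S$.

(b) Let $R(T_0)=h$. For $t\ge T_0$ put
$$\varphi_l=\frac{\pi R}h-\frac{2\pi l}N,\qquad K=\frac{2h}{\bar\nu\delta},\qquad\xi_l=KR\sin\varphi_l .$$
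Since $\dot R=\bar\nu/R$, direct differentiation shows that (2.9) has a solution with
$$\theta=1/R,\qquad\omega=e^{\mathrm i\pi R/h},\qquad\alpha_l^2=1-\beta_l^2=(1+e^{-\xi_l})^{-1}.$$
Let $x^*$ consist of these values at $T_0$, together with $w_l=1$, $q_l=0$ and $y=0$. Lemma 2.5(b) applies to each cell, so $P_l\ge0$ and $y\ge0$.

*The switches.* Let $D_l$ be the indicator of $\{\sin\varphi_l>0\}$. Its complete half-periods have the form $R_0\le R\le R_0+h$ with $R_0\ge h$, and their durations increase to infinity. Call them *read* intervals if $D_l=1$, and *hold* intervals if $D_l=0$. On each of them, $|\sigma_l-D_l|\le e^{-|\xi_l|}$ and $dt=R\,dR/\bar\nu\le2R_0\,dR/\bar\nu$. Using $\sin(\pi x/h)\ge2x/h$ on $[0,h/2]$, we get
$$\int|\sigma_l-D_l|\,dt\le\frac{4R_0}{\bar\nu}\int_0^\infty e^{-2KR_0x/h}\,dx=\delta.\tag{A.1}$$

*The cells.* Fix $l$. Let $s_j$ be the starting points of its successive hold intervals $J_j$, and let $I_j$ be the read interval ending at $s_j$. Since $|J_j|\le|I_{j+1}|$, (2.5), (2.7) and (A.1) give
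$$w_l(s_{j+1})^{-2}-1\le e^{6\mu\delta}\big(e^{-2\eta\mu|I_{j+1}|}w_l(s_j)^{-2}+2\mu\delta\big).$$
Thus $\limsup_jw_l(s_j)^{-2}\le1+2\mu\delta e^{6\mu\delta}$. Note that $w_l$ does not depend on $v$.

Put $\varepsilon_j=ce^{-mR(s_j)}$. For $s_j\le t$, (2.6) and (A.1) give
$$q_l(s_j)\ge\big(1-e^{-2B(|I_j|-\delta)}\big)\varepsilon_j.$$
Moreover $|J_j|=(hR(s_j)+h^2/2)/\bar\nu$ and $\mu h<\bar\nu$. Hence $\varepsilon_je^{\mu|J_j|}\to0$, uniformly in $c$ and $m$. By (2.8), for all $j$ beyond an index independent of $c$, $m$ and $v$,
$$P_l\ge\kappa_1\varepsilon_j\quad\text{on }J_j\cap[T_0,t],\tag{A.2}$$
where $\kappa_1:=(1-\eta)e^{-3B\delta}\big(1+2\mu\delta e^{6\mu\delta}\big)^{-1/2}$.

*The output.* Put $E_l=(1-D_l)D_{l-1}$. Up to a null set, this is the indicator of $\varphi_l\in(-2\pi/N,0)$ modulo $2\pi$. So $\sum_lE_l=1$ almost everywhere. When $E_l=1$, the value of $R$ has increased by at least $h(1-2/N)$ since the current hold interval of cell $l$ began.

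Choose $T$ so large that, for $t\ge T$, the interval $[t-1,t]$ meets at most two half-periods of each cell, and (A.2) applies to every hold interval that it meets. On $[t-1,t]$ we then have
$$P_l\ge\underline P\,E_l,\qquad\underline P:=\kappa_1e^{mh(1-2/N)}ce^{-mR(t)}.$$
Variation of constants in (2.10) gives $y(t)\ge\mathcal I\,\underline P$, where
$$\mathcal I=\Lambda\int_{t-1}^t\exp\Big(-\int_\tau^t\big(\lambda+\Lambda\textstyle\sum_le_l\big)\Big)\sum_le_l(\tau)E_l(\tau)\,d\tau .$$

We bound $\mathcal I$ in two ways. First, $0\le e_l\le1$, and $e_l\ge1/4$ wherever $E_l=1$. Second, $|e_l-E_l|\le|\sigma_l-D_l|+|\sigma_{l-1}-D_{l-1}|$, so (A.1) gives $\int_{t-1}^t\sum_l|e_l-E_l|\le4N\delta$. Therefore
$$\mathcal I\ge\kappa_2:=\max\Big\{\frac{\Lambda(1-e^{-\lambda})}{4(\lambda+N\Lambda)},\ e^{-4N\Lambda\delta}\Big(\frac{\Lambda(1-e^{-\Lambda})}{\lambda+\Lambda}-4N\Lambda\delta\Big)\Big\}>0.$$
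This proves (2.11) with $\kappa=\kappa_1\kappa_2$. The stated limit follows from the formulas for $\kappa_1$ and $\kappa_2$.

(c) On the limit set, $\theta=0$, $|\omega|=1$ and $\alpha_l^2+\beta_l^2=1$. In particular $|g_l|\le\pi/\delta$ and $0\le\sigma_l\le1$. Order the variables as $\theta$, $\omega$, the pairs $(\alpha_l,\beta_l)$, the $w_l$, the $q_l$, and $y$. The Jacobian of the unforced system is then block triangular and bounded on the limit set.

The symmetric parts of its diagonal blocks are bounded above by
$$0,\quad0,\quad\pi/\delta,\quad(1+\eta)\mu,\quad\mu,\quad-\lambda,$$
respectively. For the third type of block, the symmetric part is $g_l\operatorname{diag}(\beta_l^2,-\alpha_l^2)$. A constant rescaling of the groups of variables makes the off-diagonal blocks arbitrarily small, and leaves the diagonal blocks and the expansion rate unchanged. Hence $\chi\le\max\{(1+\eta)\mu,\pi/\delta\}$. ◁
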